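# The Error of Finite-Range Approximations to the Longest Common Subsequence Problem near the Percolation Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boutet de Monvel proposed to refine the mean-field approximation to the Longest Common Subsequence (LCS) problem by a Markov process that keeps the correlations among matches within $k$ consecutive antidiagonals. We determine the accuracy of the exact growth rate of this process near the percolation transition. The alphabet size $S\ge2$ is fixed, and the ratio of the two lengths is $S(1-\eta)$ with $\eta$ small. For $k\le\eta^{-1-\kappa}$, where $\kappa>0$ is a small absolute constant, the process overestimates the LCS constant by an amount of exact order $\eta^2(1+k\eta)^{-2/3}\log(2+k\eta)$. As $\eta\to0$, a fixed level recovers a vanishing fraction of the gap between mean field and the LCS problem, and the whole gap is recovered if and only if $k\eta\to\infty$. For large $k$, the largest error over all length ratios is at least $k^{-2+\kappa}$.

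## I. Introduction

Two words can be compared by asking how many letters survive when both are reduced to the same word by deletions. This is the LCS problem, the simplest of the alignment problems used in biology and text processing. For independent uniform words over $S\ge2$ letters, of lengths $i$ and $ri$, an LCS has length $(\gamma_S(r)+o(1))i$ [1]. The speed of convergence can be bounded [2], and $\gamma_S(1)\sim2/\sqrt S$ for large $S$ [3]. The obstacle to an exact solution is that the matches between letters are correlated. Making them independent gives the Bernoulli Matching model, whose constant is [4,5]
$$\gamma^B_S(r)=\frac{2\sqrt{rS}-r-1}{S-1},\qquad 1/S\le r\le S .$$

Boutet de Monvel [6] proposed to restore the correlations gradually. One advances the LCS recursion by $k$ antidiagonals, averages over the true joint law of the matches involved, and takes the result as one step of a Markov process. He analysed this process for $k\le5$, assuming a product form for its stationary law. From the behaviour at large $S$ he argued that the leading correction to mean field comes from correlations of long range. Other finite approximations have been studied since [7,8], but we know of no earlier lower bound on the error of this one.

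We ask how good the level-$k$ process can be if the product assumption is dropped and the process is solved exactly. We answer this for every $S$ near the percolation transition $r=S$, beyond which almost all of the shorter word is matched. Bukh and Dong [9] proved that $1-\gamma_S(r)$ is of order $\eta^2$ at $r=S(1-\eta)$. We find that no fixed level changes the mean-field coefficient of $\eta^2$. The true coefficient appears only for $k\gg1/\eta$. It is then approached at the slow rate $(k\eta)^{-2/3}\log(k\eta)$, for which we prove matching bounds as long as $k\eta$ is at most a small power of $1/\eta$.

The proof follows the furthest-reaching paths of [10]. We measure their advance by an expected maximum with exponential perturbations. This choice is suggested by the stationary law of Brownian queues [11], and its stability is proved as in the "perturbed leader" method of Kalai and Vempala [12]. The passage from blocks to infinite words is in the spirit of [2]. A logarithm that counts scales in the same way is known for grid matching [13], the random field Ising model [14] and curves in a Brownian potential [15]. Those works suggested the rate, but we use none of their results. Both of our bounds come from one test function, perturbed at many scales.

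## II. The level-$k$ models near the transition

Fix $S\ge2$ and put
$$p=1/S,\qquad \sigma^2=\frac{p(1-p)}{1+p}.$$
Constants $c,C>0$, implied constants, and the meaning of "small" and "large" depend on $S$ only.

For $k\in\{1,2,\dots,\infty\}$, the cell $(i,j)$ belongs to the *strip* $s=\lfloor(i+j)/k\rfloor$. Each strip has its own independent uniform words $X^s,Y^s$. The cell is a match, $\epsilon_{ij}=1$, when $X^s_i=Y^s_j$, and otherwise $\epsilon_{ij}=0$. Set $L_{i0}=L_{0j}=0$ and
$$L_{ij}=\max(L_{i-1,j},\,L_{i,j-1},\,L_{i-1,j-1}+\epsilon_{ij}).\tag{1}$$
Thus $L_{ij}$ is the largest number of diagonal steps on a directed path from the origin to $(i,j)$, diagonal steps being allowed at matches only. Observed every $k$ antidiagonals, (1) is the level-$k$ Markov process of [6]. Levels $1$ and $2$ are the Bernoulli Matching model. Level $\infty$ is the Random String model, that is, the LCS problem itself.

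Changing all the letters of one row or column changes $L$ by at most one. Superadditivity and the bounded differences inequality therefore show that $L_{\lfloor tx\rfloor,\lfloor ty\rfloor}/t$ converges, almost surely and locally uniformly, to a concave homogeneous function $\Lambda(x,y)$. We write $\Gamma^{(k)}_S(r)=\Lambda(1,r)$, so that $\Gamma_S^{(1)}=\gamma^B_S$ and $\Gamma^{(\infty)}_S=\gamma_S$.

**Theorem.** *Let $\kappa=1/4000$ and $h(t)=(1+t)^{-2/3}\log(2+t)$. Let $r=S(1-\eta)$, with $\eta>0$ small. For every finite $k\ge1$,*
$$c\,h(k\eta)-C\eta^\kappa\;\le\;\frac{\Gamma^{(k)}_S(r)-\gamma_S(r)}{\eta^2}\;\le\;C\,h(k\eta)+C\eta^\kappa .\tag{2}$$
*In particular the error is positive and of exact order $\eta^2h(k\eta)$ for $k\le\eta^{-1-\kappa}$. Moreover*
$$1-\Gamma^{(k)}_S(r)=O(\eta^{2+\kappa})+\frac{\eta^2}{4(S-1)}\times\begin{cases}S,&k\le\eta^{-3/4},\\ S+1,&k=\infty.\end{cases}\tag{3}$$

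The fraction of the mean-field gap that remains at level $k$ is $(\Gamma_S^{(k)}-\gamma_S)/(\gamma^B_S-\gamma_S)$. By (3), it tends to $1$ as $\eta\to0$ for every fixed $k$. By (2), it tends to $0$ if and only if $k\eta\to\infty$. Taking $\eta=k^{-1/(1+\kappa)}$ in (2) gives an error of at least $c\eta^{2+2\kappa/3}$. Hence
$$\sup_r\big(\Gamma^{(k)}_S(r)-\gamma_S(r)\big)\ge k^{-2+\kappa}\qquad\text{for all large }k.\tag{4}$$

To prove the theorem we put a price on unmatched letters. Let $\beta$ be large; it will be of order $1/\eta$. A path that reaches row $j$ with $l$ diagonal and $a$ horizontal steps has *score* $(l-pj)/\beta-a$. Let $G_j$ be the best score in row $j$, so that
$$\beta G_j=\max_i\,[\,i-pj-(\beta+1)(i-L_{ij})\,].$$
The function $d(v)=p+v-\Lambda(p+v,1)$ is convex and nonnegative. Almost surely and in mean,
$$J(\beta):=\lim_{j\to\infty}\frac{\beta^2G_j}{\sigma^2j}=\frac{\beta}{\sigma^2}\max_{v\ge-p}\,[\,v-(\beta+1)d(v)\,].\tag{5}$$

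For $a\ge0$, *walker* $a$ sits in row $j$ at the last column $i$ with $i-L_{ij}\le a$. Write this column as $a+z_a(j)$. At step $j$ the walker faces the cell $(a+z_a(j-1)+1,\,j)$, whose match indicator we call $\xi_a(j)$. From (1),
$$z_a(j)=\max\big(z_a(j-1)+\xi_a(j),\ z_{a-1}(j)\big),\qquad z_a(0)=0,$$
the second term being absent for $a=0$. When that term is strictly larger, we say that the walker is *pushed*. Between pushes a walker follows a *greedy path*, which steps diagonally if it can and vertically otherwise.

Put $x_a(j)=(z_a(j)-pj)/\beta$ and $\bar\xi=\xi-p$. For a vector $y$, let $y^*_a=\max_{b\le a}y_b$. Then
$$x(j)=\big(x(j-1)+\bar\xi(j)/\beta\big)^*,\qquad G_j=\max_a\,(x_a(j)-a).\tag{6}$$

Let $\mathcal F_j$ be generated by all the words $X^s$ and the first $j$ letters of all the $Y^s$. Given $\mathcal F_{j-1}$, each $\bar\xi_a(j)$ has mean zero. In particular walker $0$ has speed $p$, so $d(0)=0$. Also
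$$E[\bar\xi_a(j)\bar\xi_b(j)\mid\mathcal F_{j-1}]=p\,\big(1\{\text{same letter}\}-p\big)\,1\{\text{same strip}\},\tag{7}$$
where the indicators refer to the two cells faced and to their $X$-letters.

## III. Mean field versus random strings

Two distant walkers in one strip face the same letter a fraction $2/(S+1)=p+\sigma^2$ of the time, as shown in the Appendix. In view of (7), we introduce $\tau=k/\beta$ and the operator
$$\mathcal L_\tau=\frac12\sum_{a,b}\Sigma_{ab}\,\partial_a\partial_b,\qquad \Sigma_{aa}=1+p,\qquad\Sigma_{ab}=p(1-m_{ab})\quad(a\ne b),$$
where $m_{ab}=\min(|x_a-x_b|/\tau,1)$. By convention $m\equiv1$ for $\tau=0$ and $m\equiv0$ for $\tau=\infty$. The operator acts on the cone $\mathcal O=\{x_0\le\dots\le x_N\}$.

Let $g_0=0$, and let the differences $g_a-g_{a-1}$ be independent exponential variables of mean one. Define
$$F(y)=E\max_{0\le a\le N}(y_a-g_a),\qquad \pi_a=\partial_aF,\qquad\omega_{ab}=-\partial_a\partial_bF\quad(a\ne b).$$
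Then $F(y^*)=F(y)$, and $\pi$ is the law of the maximizing index $A(y)$.

**Lemma 1.** *(a) For all $y,\zeta\in\mathbb R^{N+1}$, with $\operatorname{osc}\zeta=\max\zeta-\min\zeta$,*
$$0\le F(y+\zeta)-F(y)-\pi(y)\cdot\zeta\le2(\operatorname{osc}\zeta)^2.$$

*(b) On $\mathcal O$, $F$ is smooth up to the boundary. Its partial derivatives of orders one to three are bounded by an absolute constant, and*
$$\omega_{ab}\ge0,\qquad\sum_{b>a}\omega_{ab}=\pi_a\quad(a<N),\qquad\pi_N\le\frac{y_N-y_0}{N}.$$

*(c) On $\mathcal O$, for every $R>0$,*
$$\sum_{a<b}\omega_{ab}\min(y_b-y_a,R)\le\sqrt{2R\log(N+1)}.$$

*Proof.* (a) Condition on all the differences except $e=g_{a+1}-g_a$. The event $A(y)=a$ is empty or has the form $e>t$. On it, $A(y+\zeta)>a$ requires $e\le t+\operatorname{osc}\zeta$. By lack of memory, $P(A(y+\zeta)>A(y))\le\operatorname{osc}\zeta$. The same holds with the two points exchanged. The remainder lies between $0$ and $\operatorname{osc}\zeta\cdot P(A(y+\zeta)\ne A(y))$.

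(b) Let $\Pi$ be the counting function of a unit Poisson process on $\mathbb R$. Seen from $g_a$, the other $g_b$ are consecutive points of such a process. Hence, on $\mathcal O$, $\pi_a$ is the probability that $a$ is the last maximizer $A'$ of $b\mapsto\Pi(y_b)-b$.

This event concerns independent Poisson variables of means $y_b-y_{b-1}$. A derivative with respect to one mean is a difference of two probabilities of the same kind, which gives the smoothness and the bounds. Since $\pi_a$ decreases in $y_b$, we have $\omega_{ab}\ge0$. The event $A'=a$ forbids points in $(y_a,y_{a+1}]$. Raising $y_{a+1},\dots,y_N$ by $t$ therefore multiplies $\pi_a$ by $e^{-t}$, which gives the identity. Finally $A'=N$ requires $\Pi(y_N)-\Pi(y_0)\ge N$, and Markov's inequality applies.

(c) Raising each $y_b$ with $b>a$ by $t\min(y_b-y_a,R)$ has the same effect on $\pi_a$ as multiplying the intensity on $(y_a,y_a+R]$ by $1+t$. Differentiate at $t=0$ and sum over $a$. The left side of (c) then equals
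$$E\,[R-\Pi(y_{A'}+R)+\Pi(y_{A'})].$$
This is at most the expected maximum of $N+1$ variables whose moment generating functions are at most $e^{R\lambda^2/2}$ for $\lambda\ge0$. ∎

A *test function* is a function
$$V(x)=E\,F\big(x_0+U(x_0),\dots,x_N+U(x_N)\big),$$
where $U$ is a random smooth function with $|U'|\le1/2$ and $|U''|,|U'''|\le1$, and the expectation is over $U$. It satisfies $V(x^*)=V(x)$. For $x\in\mathcal O$ we abbreviate
$$\langle\psi\rangle=E\sum_a\pi_a\psi(x_a),\qquad[\chi]=E\sum_{a<b}\omega_{ab}\chi_{ab},\qquad\nabla\psi=\psi(x_b)-\psi(x_a),$$
with $\pi,\omega$ evaluated at $(x_a+U(x_a))_a$. Write $u=U'$ and $u_a=u(x_a)$. The rows of the Hessian of $F$ sum to zero, so the chain rule gives
$$\mathcal L_\tau V=\tfrac{1+p}2\langle u'\rangle+\Big[(1+pm)(1+u_a)(1+u_b)+\tfrac{1+p}2(\nabla u)^2\Big].\tag{8}$$
Since $[1]\le1$, we have $|\mathcal L_\tau V|\le C$. For fixed $V$, (8) is nonincreasing in $\tau$.

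The following comparison lemma is proved in the Appendix.

**Lemma 2.** *Let $M\le\beta^{1/2000}$ be a large integer, $N=M^6$, and $V$ a test function with $|U|\le M$. Let $1\le k\le\infty$, $\tau=k/\beta$ and $0\le Q\le C$.*

*(a) If $\mathcal L_\tau V\le Q$ on $\mathcal O$, then $J(\beta)\le Q+C/M$.*

*(b) If $\mathcal L_\tau V\ge Q-4(x_N-x_0)/N$ on $\mathcal O$, then $J(\beta)\ge Q-C/M$.*

*If $k\le\beta^{7/8}/2$, both statements also hold with $\mathcal L_0$ in place of $\mathcal L_\tau$.*

Take $U=0$ and $M=M_*:=\lfloor\beta^{1/2000}\rfloor$. Then $\mathcal L_\tau F=1-\pi_N+p[m]$, with $0\le[m]\le1-\pi_N$. Up to errors $O(1/M_*)$, we obtain
$$J=1\ \ (k=\infty),\qquad J=1+p\ \ (k\le\beta^{7/8}/2),\qquad1\le J\le1+p\ \ (\text{all }k).\tag{9}$$

## IV. Truncation of correlations

The term $p[m]$ depends on the positions of the walkers, whose law we do not know. We avoid needing it by choosing $U$ so that $\mathcal L_\tau V-1$ has the same order at *every* point of $\mathcal O$, apart from a boundary term.

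**Lemma 3.** *There is $\tau_0$ with the following property. For each finite $\tau\ge\tau_0$ there is an admissible $U$, with $|U|\le\tau$, such that for all $N\ge2$ and $x\in\mathcal O$,*
$$1+c\,\frac{\log\tau}{\tau^{2/3}}-4\,\frac{x_N-x_0}N\;\le\;\mathcal L_\tau V(x)\;\le\;1+C\,\frac{\log\tau+\sqrt{\log N}}{\tau^{2/3}}.$$

*Proof.* Consider the scales $R_l=2^{16l}\tau^{2/3}$, $l=0,\dots,K-1$, that do not exceed $\tau^{4/3}$. Their number $K$ is of order $\log\tau$, and at least $K/2$ of them are at most $\tau$. Put $\delta=(p/100)\tau^{-1/3}$. Take independent $\alpha_l$ uniform on $[1,2]$ and $\theta_l$ uniform on the circle, and set
$$\mathsf s_l(y)=\sin(y/R_l+\theta_l),\qquad\mathsf c_l(y)=\cos(y/R_l+\theta_l),$$
$$U=\delta\sum_lR_l\alpha_l\mathsf s_l,\qquad u=\delta\sum_l\alpha_l\mathsf c_l .$$
For large $\tau$ we have $|U|\le\tau$, $|u|\le p/50$, $|u'|\le p/(25\tau)$ and $|u''|\le1$. Hence $|\nabla u|\le pm/25$.

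*Reduction.* The bracket in (8) is $[(1+u_a)^2]+[\rho]$, where
$$\rho=pm(1+u_a)(1+u_b)+(1+u_a)\nabla u+\tfrac{1+p}2(\nabla u)^2 .$$
The bounds on $u$ give $pm/8\le\rho\le3pm$. By Lemma 1(b),
$$[(1+u_a)^2]=\langle(1+u)^2\rangle-\mathcal B,\qquad0\le\mathcal B\le4(x_N-x_0)/N .$$

Let $H=\max_a(x_a+U(x_a)-g_a)$, with maximizer $A$, so that $\langle\psi\rangle=E\psi(x_A)$. Almost everywhere $\partial H/\partial\theta_l=\delta R_l\alpha_l\mathsf c_l(x_A)$. Since $H$ is periodic in $\theta_l$,
$$\int_0^{2\pi}\mathsf c_l(x_A)\,d\theta_l=0\tag{10}$$
for almost all values of the other variables. Thus $\langle u\rangle=0$, and
$$\mathcal L_\tau V=1+\langle u^2\rangle+[\rho]-\mathcal B+O(1/\tau).\tag{11}$$

*Different scales are almost orthogonal.* Let $l<l'$, and define $\tilde H,\tilde A$ like $H,A$ but with the term $l$ removed from $U$. Regard $H$ and $\tilde H$ as functions of $\theta_{l'}$. Their second derivatives are measures of total mass zero, bounded below by $-2\delta R_{l'}\,d\theta_{l'}$. Each therefore has total variation at most $2\pi\cdot4\delta R_{l'}$. As $|H-\tilde H|\le2\delta R_l$, an integration by parts gives
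$$\frac1{2\pi}\int(H'-\tilde H')^2\,d\theta_{l'}\le16\,\delta^2R_lR_{l'} .$$
Consequently $E\,\alpha_{l'}^2\big(\mathsf c_{l'}(x_A)-\mathsf c_{l'}(x_{\tilde A})\big)^2\le16R_l/R_{l'}$.

Since $\tilde A$ does not depend on $\theta_l$, (10) gives $E\,\alpha_l\alpha_{l'}\mathsf c_l(x_A)\mathsf c_{l'}(x_{\tilde A})=0$. By the Cauchy–Schwarz inequality,
$$|\langle\alpha_l\alpha_{l'}\mathsf c_l\mathsf c_{l'}\rangle|\le8\sqrt{R_l/R_{l'}} .$$
The cross terms of $\langle u^2\rangle$ thus total at most $16\delta^2K/255\le\delta^2K/8$ in absolute value.

*Lower bound.* Let $\psi$ be a smooth function of $y$ and of the phase $\theta_l$. The $\theta_l$-derivative of $\sum_a\pi_a\psi(x_a)$ has mean zero, which reads
$$\langle\partial_{\theta_l}\psi\rangle+\delta R_l\,[\alpha_l\,\nabla\mathsf c_l\,\nabla\psi]=0.\tag{12}$$
Take $\psi=\mathsf s_l\mathsf c_l$, so that $\partial_{\theta_l}\psi=2\mathsf c_l^2-1$, and write $\Delta=x_b-x_a$. Both $|\nabla\mathsf c_l|/2$ and $|\nabla\psi|$ are at most $\min(\Delta/R_l,1)$. Hence
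$$\langle\alpha_l^2\mathsf c_l^2\rangle\ge\langle\mathsf c_l^2\rangle\ge\tfrac12-2\delta\,[\min(\Delta^2/R_l,R_l)].$$
We use this for the scales $R_l\le\tau$ and drop the other diagonal terms. Over these scales, two geometric series give $\sum_l\min(\Delta^2/R_l,R_l)\le4\min(\Delta,\tau)=4\tau m$. Therefore
$$\langle u^2\rangle\ge\delta^2K/8-8\delta^3\tau\,[m].$$
Since $8\delta^3\tau\le p/8$, the last term is absorbed by $[\rho]$ in (11). This proves the lower bound.

*Upper bound.* We have $\langle u^2\rangle\le5\delta^2K$, so it remains to bound $[m]$. Taking $\psi=\mathsf c_l$ in (12) gives $\delta R_l[(\nabla\mathsf c_l)^2]\le1$. Next,
$$\frac{\partial}{\partial\alpha_l}\sum_a\pi_a\mathsf s_l(x_a)=\delta R_l\sum_{a<b}\omega_{ab}(\nabla\mathsf s_l)^2,$$
and integration over $\alpha_l\in[1,2]$ gives $\delta R_l[(\nabla\mathsf s_l)^2]\le2$. Adding the two bounds,
$$R_l\,\big[4\sin^2(\Delta/2R_l)\big]\le3/\delta .$$
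The pairs with $R_{l-1}<\Delta\le R_l$ therefore contribute at most $C/(\delta\tau)\le C\tau^{-2/3}$ to $[m]$.

The map $y\mapsto y+U(y)$ changes distances by a factor of at most two, so Lemma 1(c) gives $[\min(\Delta,R)]\le C\sqrt{R\log N}$. The pairs with $\Delta\le R_0$ thus contribute at most $C\sqrt{R_0\log N}/\tau$. Those with $\Delta>R_{K-1}$ contribute at most $C\sqrt{(\log N)/R_{K-1}}$. Altogether $[m]\le C\tau^{-2/3}(K+\sqrt{\log N})$. ∎

*Proof of the Theorem.* We first claim that, for $\tau=k/\beta$,
$$c\,h(\tau)-C\beta^{-\kappa}\le J(\beta)-1\le C\,h(\tau)+C\beta^{-\kappa}.\tag{13}$$
Recall that (8) is monotone in $\tau$, and note that $h(t)\le C\beta^{-\kappa}$ for $t\ge M_*$.

The lower bound follows from (9) if $\tau>M_*$. Otherwise apply Lemma 2(b) with $M=M_*$ and the test function that Lemma 3 gives for $\max(\tau,\tau_0)$. The upper bound follows from (9) if $\tau<\tau_0$. Otherwise put $\tau'=\min(\tau,M_*)$, and apply Lemma 2(a) with $M=\lceil\tau'\rceil$ and the test function for $\tau'$. Here $\tau_0$ is taken large enough for that lemma.

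It remains to invert (5). Put
$$\Psi(B)=\sup_v\,(v-Bd(v))=\sigma^2\hat J(B)/B,$$
so that $\hat J(\beta+1)=(1+1/\beta)J(\beta)$. By (9), $1/2\le\hat J(B)\le2$ for large $B$. For small $v>0$,
$$d(v)\ge\frac vB-\frac{\sigma^2\hat J(B)}{B^2},\tag{14}$$
with equality when $1/B$ is a slope of $d$ at $v$.

The choice $B=4\sigma^2/v$ gives $d(v)\ge v^2/(8\sigma^2)$. Since $d(0)=0$, a point of equality $B_0$ satisfies $B_0\le8\sigma^2/v$. Also $\Psi(B_0)<v\le\Psi(\sigma^2/(2v))$, and $\Psi$ is nonincreasing. So $B_0$ lies in $I=[\sigma^2/(2v),\,8\sigma^2/v]$. Maximizing (14) over $I$ now gives $d(v)=v^2/(4\sigma^2\tilde J)$, with $\tilde J$ between the infimum and the supremum of $\hat J$ on $I$.

For $r=S(1-\eta)$, take $v=1/r-p=p\eta/(1-\eta)$. Then
$$1-\Gamma^{(k)}_S(r)=r\,d(v)=\frac{S+1}{4(S-1)}\cdot\frac{\eta^2}{(1-\eta)\tilde J}.$$
On $I$, $\beta=B-1$ is of order $1/\eta$, and $h(k/\beta)$ is of order $h(k\eta)$. Thus (9) gives (3). Subtracting the case $k=\infty$ and using (13) gives (2). ∎

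## V. Conclusion

Near the percolation transition, the thesis of [6] that the leading correction to mean field has long range holds for every alphabet, including the binary one. The range in question is $1/\eta$. Solving the level-$k$ process exactly does not remove the difficulty: its error has order $\eta^2h(k\eta)$ for $k\le\eta^{-1-\kappa}$, and (4) rules out uniform convergence at the rate $k^{-2}$ or faster.

We have not optimized $\kappa$. We expect an error of order $k^{-2/3}\log k$ at each fixed $r\in(1/S,S)$, including $r=1$, but have not proved this. The theorem also concerns the level-$k$ process itself. It makes no statement about the values computed in [6] under the additional product assumption.

## Appendix.- Diffusion approach to the walkers

We prove Lemma 2. Put $T=M^4$ and $n=\lceil T\beta^2/\sigma^2\rceil$. The estimates below are uniform in the position of the strip boundaries, so they apply to walkers started at any vertex.

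*A rough bound.* For $a\ge1$, apply Lemma 1(a), with $a$ in place of $N$, to $F(tx(j))$ with $t=\sqrt{a/T}$. Since $F(0)=0$ and $F(tx)\ge tx_a-a$, (6) gives
$$x_a(j)\le C\sqrt{aT}+\mathcal M_a(j),\qquad j\le n,\tag{A1}$$
where $\mathcal M_a$ is a centred martingale with steps at most $1/\beta$. The process $x_0$ is itself such a martingale. In particular $E(x_N(j)-x_0(j))\le CM^5$.

*An Itô formula.* We claim that
$$V(x(n))=V(0)+\mathcal M+\frac{\sigma^2}{\beta^2}\sum_{j<n}\mathcal L_\tau V(x(j))+\mathcal E,\tag{A2}$$
where $\mathcal M$ is a sum of $n$ martingale differences bounded by $2/\beta$, and
$$|\mathcal E|\le CT,\qquad P(|\mathcal E|>1)\le Ce^{-T}.$$
Let $\mathcal M$ be the sum of the first-order Taylor terms of $V(x(j-1)+\bar\xi(j)/\beta)$. By Lemma 1(a) and the bound $|\mathcal L_\tau V|\le C$, each step contributes $O(\beta^{-2})$ to $\mathcal E$. This gives $|\mathcal E|\le CT$.

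Put $W=\lfloor\beta^{3/2}\rfloor$, $D=\beta^{7/8}$ and $w=\lfloor\beta^{1/16}\rfloor$. Outside an event of probability $Ce^{-T}$, the following hold for the walkers $0,\dots,N$ up to time $n$.

1. Over any interval of at most $W$ steps, the sums of $\bar\xi_a$, and of $\bar\xi_a\bar\xi_b$ minus its conditional mean (7), are at most $\beta^{4/5}$ in absolute value.
2. We have $|x_a|\le CN$, and each walker is pushed at most $C\beta N$ times. For each $a\ge1$, at most $CD\beta N$ steps start with $z_a-z_{a-1}\le2D$ and have $\xi_a\ne\xi_{a-1}$.
3. Any two greedy paths started at distinct vertices of one row of $[0,2n]^2$ make different moves at least once in $w$ steps. Suppose further that they start more than $w$ apart, and that all the cells they can face in $w$ steps lie in one strip. Then they face the same letter at $2w/(S+1)+O(w^{2/3})$ of these steps.

Property 1 is Azuma's inequality. Each sum fails with probability at most $2e^{-c\beta^{1/10}}$.

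For property 2, a centred martingale with bounded steps stays within $\beta N$ up to time $n$, except with probability $2e^{-cM^8}$. With (A1) and $x_a\ge x_0$, this bounds $|x_a|$. It also bounds the total push on walker $a$, which is $\beta x_a(n)-\sum_j\bar\xi_a(j)$.

For the last count, let $f$ be even and convex, with $f(0)=0$, $f''=1/(3D)$ on $[-3D,3D]$ and $f''=0$ elsewhere. Then $|f'|\le1$. With $q=z_a-z_{a-1}$, one step increases $f(q)$ by at least
$$f'(q)(\xi_a-\xi_{a-1})+\frac1{6D}1\{q\le2D,\ \xi_a\ne\xi_{a-1}\}-(\text{pushes on }a\text{ and }a-1).$$
The first term is a bounded martingale difference, and $f(q)\le C\beta N$ at time $n$. Summing over the steps gives the count.

For property 3, reveal letters only when they are faced. At each step the right path advances with probability $p$. It then faces a new letter, so its next move is independent of the next move of the left path. Making the same moves for $w$ steps therefore has probability at most $e^{-cw}$.

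Under the further hypotheses the two paths read disjoint letters of $X^s$. The state "same letter" or "different letters" is then a Markov chain. It leaves the first state with probability $p(1-p)$ and the second with probability $2p^2$, so the first has stationary weight $2/(S+1)$. By Azuma's inequality for this chain, a deviation of $w^{2/3}$ has probability at most $Ce^{-cw^{1/3}}$.

Properties 1 and 3 involve polynomially many events in $\beta$, and property 2 involves $O(N)$ martingales. Since $T=M^4\le\beta^{1/500}$, the total failure probability is at most $Ce^{-T}$.

Assume now that 1–3 hold, and cut time into windows of $W$ steps. The last, incomplete window contributes $O(\beta^{-1/2})$ to $\mathcal E$. Call a window *crowded* if some gap $z_a-z_{a-1}$ is at most $D$ at its start.

Iterating (6) and using property 1, a gap changes by at most $(N+2)\beta^{4/5}\le D$ within a window. In a crowded window the small gap thus stays at most $2D$. By property 3, every $w$ consecutive steps there contain a push or one of the steps counted in property 2. Crowded windows therefore cover at most $CwD\beta N^2$ steps, and they contribute $O(N^2\beta^{-1/16})$ to $\mathcal E$.

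In any other window, property 1 shows that there is no push, that all gaps stay above $D/2$, and that each $x_a$ moves by at most $\beta^{-1/5}$. We claim that, for every value $x$ taken in such a window,
$$\sum_{j\text{ in the window}}\bar\xi_a(j)\bar\xi_b(j)=W\big(\sigma^2\Sigma_{ab}(x)+O(\beta^{-1/48})\big).\tag{A3}$$
By property 1 it suffices to sum (7). For $a=b$ each term is $p(1-p)=\sigma^2(1+p)$. If $a<b$ and $k\le D/2$, the two walkers are never in one strip. Then (A3) holds, both for $\tau=k/\beta$ and for $\tau=0$.

Let $a<b$ and $k>D/2$. Let $\Delta_0\le C\beta N$ be the initial distance between the two columns. Up to $O(\beta^{4/5})$, the antidiagonal coordinates of the two walkers move at speed $1+p$ and differ by $\Delta_0$. The number of steps at which a strip boundary separates them is therefore
$$W\min(\Delta_0/k,1)+O\big(\Delta_0+(W/k+1)\beta^{4/5}\big)=W\big(m_{ab}+O(\beta^{-3/40})\big).$$
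Cut the window into pieces of $w$ steps. In all but $O(W/k+1)$ pieces, neither walker can change strip. On such a piece the sum of (7) is zero if the two strips differ. If they agree, it is $wp\sigma^2+O(w^{2/3})$ by property 3. This proves (A3).

In these windows, expand $V$ to second order and freeze its Hessian at the start of the window. By (A3) and the derivative bounds of Lemma 1(b), they contribute in total
$$O(TN^3\beta^{-1/48})=O(M^{22}\beta^{-1/48})$$
to $\mathcal E$. Since $M\le\beta^{1/2000}$ and $M$ is large, $|\mathcal E|\le1$. This proves (A2), and also its version with $\mathcal L_0$ when $k\le D/2$.

*Restarting.* The matches in $[1,i+1]\times[1,j]$ are independent of those in $[i+1,\infty)\times[j+1,\infty)$. Indeed, the two families share only the letters $X^s_{i+1}$. Permuting the alphabet separately in each strip shows that the conditional law of the second family does not depend on these letters.

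The history of walkers that are weakly left of column $i$ at time $j$ depends on the first family only. New walkers started from the position of the rightmost one therefore see a fresh copy of the model, with shifted strip boundaries.

*Proof of (a).* Let $\lambda=M^{-2}$. For $a\le N$ we have $x_a-a\le F(x)\le V(x)+M$, so (A2) gives
$$x_a(n)-a\le QT+2M+C+\mathcal M+\mathcal E.$$
By Azuma's inequality and the bounds on $\mathcal E$, both $Ee^{2\lambda\mathcal M}$ and $Ee^{2\lambda\mathcal E}$ are at most $C$. For $a>N$, (A1) gives $Ee^{\lambda(x_a(n)-a)}\le Ce^{-\lambda a/2}$. Hence
$$\sum_{a\ge0}Ee^{\lambda(x_a(n)-a)}\le Z:=CNe^{\lambda QT}.$$

Consider a path through $t$ blocks of $n$ rows, with $a_1,\dots,a_t$ horizontal steps in them. Compare it with the path that follows walker $a_1$ in the first block, restarts and follows walker $a_2$ in the second, and so on. The position of a walker is nondecreasing in its starting column, because $i\mapsto i+\epsilon_{i+1,j}$ is nondecreasing. The second path therefore scores at least as much as the first.

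Summing over $a_t,\dots,a_1$ in turn and using the restarting property, we get $Ee^{\lambda G_{tn}}\le Z^t$. By Jensen's inequality,
$$J\le\frac{\log Z}{\lambda T}\le Q+\frac CM .$$

*Proof of (b).* Doob's inequality gives $E\max_{a\le N}|g_a-a|\le2\sqrt N$. With (A1) and (A2),
$$E\max_{a\le N}(x_a(n)-a)\ge EV(x(n))-M-2\sqrt N\ge QT-CM^3 .$$
Build a path in cycles. Run the walkers $0,\dots,N$ for $n$ steps, and take a path to the one with the best score. Continue it greedily until it reaches the column that walker $N$ occupied at time $n$, and restart there.

By Wald's identity the continuation has mean score zero. Its mean duration is at most $S\,\big(N+\beta E(x_N(n)-x_0(n))\big)\le n/M$. By the restarting property, each cycle has conditional mean score at least $QT-CM^3$ and conditional mean duration at most $n(1+1/M)$. For fixed $\beta$ and $M$, both quantities have bounded conditional second moments. The strong law for martingale differences and (5) now give $J\ge Q-C/M$. ∎
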